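# Inferring Gaussian Networks without Sparsity: Low-Order Conditioning under Random Edge Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-order conditional dependencies are used to infer genetic networks because they can be estimated when the number $p$ of variables far exceeds the number $n$ of observations. The known guarantees that they reflect the full conditional independence graph require a sparse graph or small separators.

We show that random edge signs can replace these requirements. Let the graph and the absolute values of the precision matrix $\Theta$ be arbitrary, let the signs of the edges be independent and fair, and suppose that $\Theta$ is positive definite with probability at least $1-1/(20p)$. We measure the error for an off-diagonal entry $\Theta_{ij}$ in units of $\sqrt{\Theta_{ii}\Theta_{jj}}$. Conditioning on $q$ suitable variables then approximates any given entry with error $O_P(q^{-1/2})$. For $C\log p\le n\le p$, a polynomial-time estimator built from first-order residuals has error $O(\log p/\sqrt n)$ for all off-diagonal entries simultaneously, with high probability. The constants depend neither on the degrees nor on the condition number.

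The rate $\log p/\sqrt n$ is minimax optimal for $\log^2p\le n\le p^{1-\alpha}$, with $\alpha>0$ fixed. At each vertex, the estimator ranks all neighbours whose partial correlation exceeds a constant multiple of this rate ahead of all non-neighbours.

**Heading:** Graphical modeling without sparsity

## Introduction

In a graphical Gaussian model, two genes are connected if their expression levels are dependent given all other genes. With thousands of genes and few experiments, this conditioning cannot be carried out directly. Wille & Bühlmann (2006) studied the 0-1 graph, which conditions on at most one gene at a time. They proved that it can be estimated consistently without sparsity, and that it equals the full conditional independence graph for forests.

Their simulations indicated more. Low-order coefficients stayed close to the full partial correlations even in graphs with many cycles, and they concluded that only a few conditioning variables have much effect. This leaves open whether the *full* conditional dependencies can also be inferred without sparsity.

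Later work justified low-order methods through the topology of the graph. Castelo & Roverato (2006) use small separators, and Anandkumar *et al.* (2012) use small local separators in walk-summable models. Other methods rely on a small maximal degree $d$. Misra *et al.* (2020) recover graphs whose partial correlations are zero or at least $\kappa$ in absolute value from $O(d\kappa^{-2}\log p)$ observations, in time $p^{O(d)}$. Kelner *et al.* (2020) do so in polynomial time for walk-summable models, from $O(d\kappa^{-4}\log p)$ observations. In regression, tests that allow dense coefficients rely on sparsity in the precision matrix of the design (Bradic *et al.*, 2022).

In the worst case, some restriction is unavoidable. For matrices with bounded spectrum, Ren *et al.* (2015) found the minimax rate $\max(n^{-1/2},d\log p/n)$ for one entry, when $d\le cn/\log p$ and $p\ge d^3$. Consistency is therefore lost once $d$ is of order $n/\log p$; see also Wasserman *et al.* (2013).

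The simulations of Wille & Bühlmann have a feature that this theory does not use: the signs of the edges are independent and symmetric. We show that this feature suffices. The conclusion that few variables matter becomes a theorem for every graph (Theorem 1). All off-diagonal entries of the precision matrix can be estimated at the rate $\log p/\sqrt n$ (Theorem 2), and this rate cannot be improved (Theorem 3). Compared with graphs of bounded degree, allowing arbitrary graphs thus costs one factor $\log p$ in the sample size.

First-order conditioning is central to the argument. After all variables have been regressed on $X_i$, the distribution of the residuals does not depend on the edges at $i$. Whatever is learned from these residuals leaves the signs at $i$ random, so that the remaining errors cancel.

Several ingredients come from earlier work. Random signs are used in sparse regression by Candès & Plan (2009). Approximate inversion of a covariance matrix in the maximum norm underlies Cai *et al.* (2011), Zhang & Zhang (2014) and Javanmard & Montanari (2014). We compute such an inverse by the exponentiated gradient method of Kivinen & Warmuth (1997); Klivans & Meka (2017) used multiplicative weights for discrete graphical models. That conditioning on one variable can remove the effect of ill-conditioning was observed by Kelner *et al.* (2020).

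In the next sections, we define the model and study low-order coefficients at the population level. We then turn to estimation and its limits. The proofs are collected in the Appendix.

## Graphical Gaussian models with random signs

Let $\mathbf X=(X_1,\dots,X_p)\sim\mathcal N(0,\Sigma)$ with $p\ge3$, and let $\Theta=\Sigma^{-1}$. An unknown mean would cost one observation. The vertices $i$ and $j$ are connected in the full conditional independence graph $G$ if

$$\omega_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}\neq0 .$$

For a fixed vertex $i$, the index $-i$ denotes the remaining vertices. Given $X_i$, the vector $\mathbf X_{-i}$ has mean $aX_i$ and covariance matrix $\Gamma$, where

$$\Gamma=\Gamma^{(i)}=(\Theta_{-i,-i})^{-1},\qquad a=-\Gamma\,\Theta_{-i,i}.\tag{1}$$

We put

$$\tau_i^2=\frac1{\Theta_{ii}}\sum_{k\ne i}\Theta_{ik}^2\,\Gamma_{kk}.\tag{2}$$

This number is unaffected by rescaling the variables. Neither $\Gamma$ nor $\tau_i$ depends on the signs of the edges at $i$.

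**Definition 1** ***(Random signs)***
*Let $M$ be a fixed, unknown symmetric matrix with nonnegative entries and positive diagonal. Set $\Theta_{ii}=M_{ii}$ and $\Theta_{ik}=\sigma_{ik}M_{ik}$, with random signs $\sigma_{ik}=\sigma_{ki}\in\{-1,1\}$.*

We make two assumptions.

**(A1)** The signs $\sigma_{ik}$, $i<k$, are independent.

**(A2)** For some $\tau\ge1$, the event $\mathcal A=\{\Theta\text{ is positive definite and }\max_i\tau_i\le\tau\}$ has probability at least $1/2$.

The bias of the signs is measured by

$$h_i=\sum_{k\ne i:\,M_{ik}\ne0}(\mathbb E\sigma_{ik})^2,\qquad h=\max_ih_i .$$

We call the signs *fair* if all have mean zero, so that $h=0$. This is the case of main interest. An edge with a deterministic sign contributes one to $h_i$.

The matrix $\Theta$ is drawn once, conditionally on $\mathcal A$, and the observations are then i.i.d. $\mathcal N(0,\Theta^{-1})$. Probabilities in the theorems refer to both steps. Throughout, $C$ and $c$ denote positive absolute constants whose values may change, unless stated otherwise.

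For fair signs, (A2) asks for little more than that the model be well defined.

**Proposition 1** *Assume (A1). Then (A2) holds in each of the following cases.*

*(a) Every choice of signs gives a positive definite matrix, that is, the model is walk-summable. Here $\tau=1$.*

*(b) The signs are fair and $\Theta$ is positive definite with probability at least $1-1/(20p)$. Here $\tau=2$.*

*(c) With probability at least $1/2$, $\Theta$ is positive definite with condition number at most $\Lambda$. Here $\tau=\sqrt\Lambda$.*

## Low-order coefficients: examples and properties

For a set $S$ not containing $i$ and $j$, let $\Theta^S$ be the precision matrix of $X_i$, $X_j$ and $\{X_k;k\in S\}$ alone. The partial correlation of order $|S|$ is

$$\omega_{ij|S}=-\Theta^S_{ij}\big/\sqrt{\Theta^S_{ii}\Theta^S_{jj}}.$$

**Example 1:** Two non-adjacent hubs 1 and 2 share $d$ neighbours, and there are no other edges. The diagonal is one and all edges have magnitude $1/(4\sqrt d)$. Then

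$$\Theta^S_{12}=-\frac1{16d}\sum_{k\notin S}\sigma_{1k}\sigma_{2k},$$

where $k$ runs over the common neighbours. If all signs agree, then $|\Theta^S_{12}|\ge1/32$ whenever $|S|\le d/2$, and low-order methods see a false edge. With fair signs, $\Theta^\emptyset_{12}$ is of order $d^{-1/2}$, although every separator has at least $d$ elements.

**Example 2:** Wille & Bühlmann (2006) rescale $I+BB^t$ to unit diagonal. The matrix $B$ has one column per edge, with independent symmetric entries at the two endpoints. Given the absolute values of these entries, the edge signs are independent and fair, and Proposition 1(a) applies. This holds for every graph and every range of the coefficients. Moreover, $\omega_{ij}=-\Theta_{ij}$.

**Example 3:** Take any $d$-regular graph with $d\ge C\log p$, unit diagonal, magnitudes $1/(4\sqrt d)$ and fair signs. The signed adjacency matrix has norm at most $3\sqrt d$ with probability at least $1/2$ (Bandeira & van Handel, 2016). Hence Proposition 1(c) applies with $\Lambda=7$. For $d\ge16$, this model is not walk-summable.

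The cancellation in Example 1 occurs in every graph, once a few variables have been conditioned on.

**Theorem 1** *Assume (A1) and (A2). For each pair $i\ne j$ and each integer $q\ge0$, there is a set $S$ of at most $q$ other variables, determined by $\Gamma^{(i)}$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac{|\Theta^S_{ij}-\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\le\tau\,\frac{\sqrt{h_i}+\sqrt{2\log(4/\delta)}}{\sqrt{q+1}}.$$

For fair signs and bounded $\tau$, the required order depends on neither $p$ nor the graph.

To interpret the result in terms of partial correlations, note that $1/\Sigma_{ii}\le\Theta^S_{ii}\le\Theta_{ii}$. Suppose that the variance inflation factors $\Sigma_{ii}\Theta_{ii}$ are at most $K$. Then $\omega_{ij|S}=\gamma(\omega_{ij}+e)$, where $1\le\gamma\le K$ and $|e|$ obeys the bound of Theorem 1.

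## Estimation from data

By (1), $\Theta_{ij}=-e_j^t\Gamma^{-1}a$, where $e_j$ is the $j$th unit vector. We cannot estimate $\Gamma^{-1}$, but any vector $v$ satisfies

$$-v^ta-\Theta_{ij}=\sum_{k\ne i}\Theta_{ik}(\Gamma v-e_j)_k.\tag{3}$$

The usual bound for this sum involves the $\ell_1$-norm of a row of $\Theta$, which is where sparsity enters. If $v$ is independent of the signs at $i$, the weighted $\ell_2$-norm (2) takes its place.

We therefore compute $v$ from first-order residuals only. Since (3) involves the population matrix $\Gamma$, it is not enough to invert the empirical covariance matrix approximately. We use each residual once, which gives direct control of $\Gamma v$.

Put $L=\log(np)$, $m=\lfloor(n-1)/2\rfloor$ and $\lambda=\sqrt{L/m}$. Let $x_k\in\mathbb R^n$ contain the observations of $X_k$.

**Estimation algorithm** (for the ordered pair $i\ne j$; the indices $k,l$ range over the vertices other than $i$)

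1. Choose an orthonormal basis $b_1,\dots,b_{n-1}$ of the orthogonal complement of $x_i$, as a function of $x_i$. Compute the slopes and residuals
$$\hat a_k=x_i^tx_k/\|x_i\|^2,\qquad Y_{rk}=b_r^tx_k .$$

2. Put $\nu_k^2=\frac2m\sum_{r\le m}Y_{rk}^2$, and let $Z_{rk}=Y_{m+r,k}/\nu_k$ for $r=1,\dots,m$.

3. For each $\mu=2^{-\ell}\lambda$, $\ell=0,\dots,\lceil\log_2(1/\lambda)\rceil$, start from $g_0=0$ and compute, for $r=1,\dots,m$,
$$w_{rk}=\frac{\sinh g_{r-1,k}}{\sum_l\cosh g_{r-1,l}},\qquad g_r=g_{r-1}+\frac18\big(\mu e_j-Z_rZ_r^tw_r\big).$$
Let $\bar w=m^{-1}\sum_rw_r$ and $s(\mu)=\lambda/\mu+|\bar w_j|/\lambda$.

4. Keep the run with the smallest $s(\mu)$, and set
$$v_k=\frac{\bar w_k}{\mu\,\nu_j\nu_k},\qquad\hat\Theta_{ij}=-v^t\hat a,\qquad s_{ij}=\frac{s(\mu)}{\nu_j}.$$

The algorithm requires no knowledge of $\tau$, $h$ or $M$. It takes $O(np^3\log n)$ operations for all pairs together. Like the 0-1 graph, it only regresses on single variables. Unlike the 0-1 graph, it then combines the residuals of many variables linearly.

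## Accuracy for a large number of variables

The following is our main result.

**Theorem 2** *Assume (A1), (A2) and $n\ge CL$. For each pair $i\ne j$ and each $\delta\in[p^{-3},1/2]$, with probability at least $1-\delta$,*

$$|\hat\Theta_{ij}-\Theta_{ij}|\le C\tau\,s_{ij}\sqrt{\Theta_{ii}}\,\sqrt{\frac{(h_i+\log(1/\delta))L}{n}}\quad\text{and}\quad s_{ij}\le C\sqrt{\Theta_{jj}}.\tag{4}$$

*In particular, with probability at least $1-1/p$,*

$$\max_{i\ne j}\frac{|\hat\Theta_{ij}-\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\le C\varepsilon_n,\qquad\varepsilon_n=\tau\sqrt{\frac{(h+\log p)L}{n}}.\tag{5}$$

For fair signs, bounded $\tau$ and $n\le p$, the rate is $\sqrt{\log p/n}$ for one entry and $\log p/\sqrt n$ for all entries. The second rate is unchanged if $O(\log p)$ signs at each vertex are fixed arbitrarily. In Example 2, we obtain uniformly consistent estimates of all full partial correlations, on any graph, as soon as $n/\log^2p\to\infty$.

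The result can also be read for fixed matrices. By Markov's inequality, outside a set of sign patterns of probability at most $p^{-1/2}$, the bound (5) holds with probability at least $1-p^{-1/2}$ over the data alone.

The restriction to off-diagonal entries is necessary. If $n^2=o(p)$, the diagonal of $\Theta$ cannot be estimated consistently, even with fair signs (see the Appendix). We can nevertheless draw conclusions about the graph from the scores $z_{ij}=|\hat\Theta_{ij}|/s_{ij}$.

**Corollary 1** *Under the assumptions of Theorem 2, there are absolute constants $C_1,C_2$ such that each of the following holds with probability at least $1-2/p$.*

*(a) For all distinct $i,j,k$ with $|\omega_{ij}|\ge C_2\varepsilon_n$ and $\omega_{ik}=0$, we have $z_{ij}>z_{ik}$.*

*(b) Suppose that $\max_i\Sigma_{ii}\Theta_{ii}\le K$. Draw an edge whenever $z_{ij}>C_1\varepsilon_n\sqrt{Kn}/\|x_i\|$. Then no false edge is drawn, and every edge with $|\omega_{ij}|\ge C_2\sqrt K\varepsilon_n$ is drawn.*

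*(c) Suppose that every edge has $|\omega_{ij}|\ge\kappa\ge C_2\varepsilon_n$. Let $S_i$ consist of the $\min(p-1,\lfloor\tau^2/\kappa^2\rfloor)$ vertices $j$ with largest $z_{ij}$. Using a second sample of size $n$, connect $i$ to $j\in S_i$ if their sample partial correlation given $S_i\setminus\{j\}$ exceeds $\kappa/2$ in absolute value. The resulting graph equals $G$.*

Parts (a) and (b) allow any number of weaker edges. Parts (a) and (c) involve no bound on the condition number. In Example 3, part (c) recovers the graph from $O(d\log^2p)$ observations, whereas an error bound of order $d\log p/n$ would require $n$ of order $d^{3/2}\log p$.

## Optimality of the rates

Both rates exceed their counterparts for bounded degree by a factor $\sqrt{\log p}$. No estimator avoids this loss, even when the diagonal is known and the matrix is well conditioned.

Let $\mathcal M_p$ be the class of magnitude matrices with unit diagonal for which every choice of signs gives eigenvalues in $[1/2,3/2]$. With fair signs, these satisfy (A1) and (A2) with $\tau=1$ and $h=0$.

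**Theorem 3** *For every $\alpha\in(0,1)$ there is $c=c(\alpha)>0$ such that the following holds for fair signs, all sufficiently large $p$ and $\log^2p\le n\le p^{1-\alpha}$.*

*(a) Every estimator $\tilde\Theta$ satisfies*

$$\sup_{M\in\mathcal M_p}\mathbb P\Big[|\tilde\Theta_{12}-\Theta_{12}|\ge c\sqrt{\log p/n}\Big]\ge c,$$

$$\sup_{M\in\mathcal M_p}\mathbb P\Big[\max_{i\ne j}|\tilde\Theta_{ij}-\Theta_{ij}|\ge c\log p/\sqrt n\Big]\ge\frac12 .$$

*(b) For every estimator of the graph, there is $M\in\mathcal M_p$ for which, with probability at least $1/2$, it draws a false edge or misses an edge with $|\omega_{ij}|\ge c\log p/\sqrt n$.*

The obstruction is Example 1 with $d$ a large multiple of $n/\log p$. The common neighbours are then too weak to be located. They produce a spurious coupling of order $d^{-1/2}$, and the largest such coupling among many pairs of hubs is of order $\sqrt{\log p/d}$.

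## Conclusions

A high degree does not by itself prevent inference on full conditional dependence. The difficulty arises when many weak indirect paths reinforce each other. With independent fair signs they cancel, and first-order conditioning allows an estimator to exploit this at the optimal rate, on any graph.

The sign assumption is substantial. It does not describe a large module in which nearly all interactions are activating, and the term $h$ in our bounds grows accordingly. The independence of the residuals from the signs also uses the Gaussian distribution. Finally, we have not optimized the constants or studied the algorithm at the sample sizes of current experiments.

## Appendix

**Proof of Proposition 1:**
Fix $i$ and the signs away from $i$, and suppose that $\Theta_{-i,-i}$ is positive definite. Then $\Theta$ is positive definite if and only if

$$F=\sum_{k,l\ne i}\sigma_{ik}\sigma_{il}A_{kl}<\Theta_{ii},\qquad A_{kl}=M_{ik}\Gamma_{kl}M_{il}.$$

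The average of $F$ over all signs at $i$ is $\operatorname{tr}A=\tau_i^2\Theta_{ii}$. This proves (a).

For (b), the matrix $A$ is positive semidefinite. Hence $F\ge0$ and

$$\mathbb EF^2=(\operatorname{tr}A)^2+2\sum_{k\ne l}A_{kl}^2\le3(\operatorname{tr}A)^2 .$$

The Paley–Zygmund inequality gives $\mathbb P[F\ge\operatorname{tr}A/4]\ge3/16$. If $\tau_i>2$, positive definiteness therefore fails with conditional probability at least $3/16$. So the event that $\Theta_{-i,-i}$ is positive definite and $\tau_i>2$ has probability at most $(16/3)/(20p)$. Summing over $i$ gives $\mathbb P[\mathcal A^c]\le1/(20p)+4/15<1/2$.

For (c), use $\Gamma_{kk}\le1/\lambda_{\min}(\Theta)$ and $\sum_k\Theta_{ik}^2\le\lambda_{\max}(\Theta)\Theta_{ii}$. □

For fixed $i$, write $\|u\|_*=\max_{k\ne i}|u_k|/\sqrt{\Gamma_{kk}}$.

**Lemma 1** *Assume (A1) and (A2). Let $u$ be a random vector whose conditional distribution given $\Theta$ depends only on $\Gamma=\Gamma^{(i)}$. With probability at least $1-\delta$,*

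$$\Big|\sum_{k\ne i}\Theta_{ik}u_k\Big|\le\tau\sqrt{\Theta_{ii}}\,\|u\|_*\Big(\sqrt{h_i}+\sqrt{2\log(4/\delta)}\Big).$$

**Proof:**
We first use the law of the signs before conditioning on $\mathcal A$. Let $\mathcal A_i$ be the event that $\Theta_{-i,-i}$ is positive definite and $\tau_i\le\tau$. It contains $\mathcal A$ and is determined by the signs away from $i$. On $\mathcal A_i$, generate $u$ from its conditional distribution, independently of the signs at $i$. Conditioning this construction on $\mathcal A$ gives the joint law in the lemma.

Fix $u$ and the signs away from $i$, and put $f_k=M_{ik}u_k$. By (2),

$$\|f\|_2\le\tau\sqrt{\Theta_{ii}}\,\|u\|_* .$$

By the Cauchy–Schwarz inequality, the mean of $\sum_k\sigma_{ik}f_k$ is at most $\sqrt{h_i}\|f\|_2$ in absolute value. By Hoeffding's inequality, the sum deviates from its mean by more than $\|f\|_2\sqrt{2\log(4/\delta)}$ with probability at most $\delta/2$. Conditioning on $\mathcal A$ at most doubles this probability. □

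**Proof of Theorem 1:**
We use forward selection with a bounded potential, a standard device (cf. Bresler, 2015). We may assume $q<p-2$, since otherwise $S$ can contain all other variables.

Let $\Gamma^S$ be the conditional covariance matrix given $X_i$ and $\mathbf X_S$. Put $\pi(S)=1/\Gamma^S_{jj}\in(0,\Theta_{jj}]$. Let $v_S$ be the $j$th column of the inverse of the principal submatrix of $\Gamma$ on $S\cup\{j\}$, extended by zeros. Applying (1) to the marginal distribution on $S\cup\{i,j\}$ gives $\Theta^S_{ij}=-v_S^ta$. Furthermore,

$$(\Gamma v_S)_k=\Gamma^S_{jk}/\Gamma^S_{jj},$$

which is one for $k=j$ and zero for $k\in S$.

For any other $k$, let $\rho$ be the correlation of $X_j$ and $X_k$ given $X_i$ and $\mathbf X_S$. Then $\pi(S\cup\{k\})=\pi(S)/(1-\rho^2)$, and hence

$$(\Gamma v_S)_k^2=\pi(S)\rho^2\,\Gamma^S_{kk}\le\big(\pi(S\cup\{k\})-\pi(S)\big)\Gamma_{kk}.$$

Starting from the empty set, repeatedly add the variable that increases $\pi$ most. One of the first $q+1$ increments is at most $\Theta_{jj}/(q+1)$. The set $S$ just before this step has at most $q$ elements, is determined by $\Gamma$, and satisfies

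$$\|\Gamma v_S-e_j\|_*^2\le\Theta_{jj}/(q+1).$$

The assertion follows from (3) and Lemma 1. □

**Lemma 2** *Let $m\ge L$, and let $Z_1,\dots,Z_m$ be i.i.d. $\mathcal N(0,R)$ in dimension $p-1$, where $R$ is positive definite and $R_{kk}\le1$ for all $k$. Run step 3 of the algorithm. For the run with the smallest $s=s(\mu)$, put $v'=\bar w/\mu$. With probability at least $1-p^{-3}/8$,*

$$\|Rv'-e_j\|_\infty\le C\lambda s,\qquad v'^tRv'\le Cs^2,\qquad s\le C\sqrt{(R^{-1})_{jj}}.$$

**Proof:**
Fix $\mu\le\lambda\le1$ and let $Q_r=w_r^tRw_r$. Since $\|w_r\|_1\le1$, we have $Q_r\le1$ and $|(Rw_r)_k|\le\sqrt{Q_r}$. Write $\mathbb E_r$ for expectation given $Z_1,\dots,Z_{r-1}$, and put

$$D_{rk}=Z_{rk}Z_r^tw_r-(Rw_r)_k .$$

A product of two centered jointly Gaussian variables can be written as $\beta_1\xi_1^2-\beta_2\xi_2^2$. Here $\xi_1,\xi_2$ are independent standard normal, and $\beta_1,\beta_2\ge0$ sum to the product of the two standard deviations. Since $\mathbb Ee^{x(\xi_1^2-1)}\le e^{2x^2}$ for $|x|\le1/4$, it follows that

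$$\mathbb E_re^{xD_{rk}}\le e^{2x^2Q_r}\qquad(|x|\le1/4).\tag{6}$$

Consider the potential $\Phi(g)=\log\sum_k\cosh g_k$. It satisfies $\Phi(0)\le\log p$ and $\Phi(g)\ge\max(0,\|g\|_\infty-\log2)$. With $y=\mu e_j-Rw_r$, the update is $g_r-g_{r-1}=(y-D_r)/8$. The weights

$$P_{k,\pm}=\frac{e^{\pm g_{r-1,k}}}{2\sum_l\cosh g_{r-1,l}}$$

sum to one, and $P_{k,+}-P_{k,-}=w_{rk}$. Using (6), the bound $|y_k|\le\mu+\sqrt{Q_r}$, and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\begin{aligned}
\mathbb E_re^{\Phi(g_r)-\Phi(g_{r-1})}&\le e^{Q_r/32}\sum_{k,\pm}P_{k,\pm}e^{\pm y_k/8}\\
&\le\exp\Big(\frac{Q_r}{32}+\frac{\mu w_{rj}-Q_r}8+\frac{(\mu+\sqrt{Q_r})^2}{64}\Big)\\
&\le\exp\Big(\frac{\mu w_{rj}}8-\frac{Q_r}{16}+\frac{\mu^2}{32}\Big).
\end{aligned}$$

Dividing by the right-hand sides and multiplying over $r$ gives a nonnegative supermartingale. By Markov's inequality, except with probability $e^{-6L}$,

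$$\Phi(g_m)+\frac1{16}\sum_rQ_r\le7L+\frac{m\mu\bar w_j}8+\frac{m\mu^2}{32}.\tag{7}$$

In the same way, (6) with $x=\pm1/4$ shows that, except with probability $2pe^{-6L}$,

$$\Big\|\sum_rD_r\Big\|_\infty\le\frac12\sum_rQ_r+24L.\tag{8}$$

There are at most $n$ values of $\mu$. Thus (7) and (8) hold for all of them with probability at least $1-3(np)^{-5}\ge1-p^{-3}/8$.

Summing the updates gives $m(\mu e_j-R\bar w)=8g_m+\sum_rD_r$. By convexity, $\bar w^tR\bar w\le m^{-1}\sum_rQ_r$. Together with (7), (8) and $\mu^2\le\lambda^2=L/m$, this yields

$$\|\mu e_j-R\bar w\|_\infty+\bar w^tR\bar w\le C(\lambda^2+\mu|\bar w_j|)=C\lambda\mu\,s(\mu).\tag{9}$$

Dividing by $\mu$ proves the first assertion. Dividing by $\mu^2$ and using $\lambda/\mu\le s(\mu)$ proves the second.

For the third, let $H=(R^{-1})_{jj}\ge1$. It suffices to find one run with $s(\mu)\le C\sqrt H$. If $\sqrt H>1/\lambda$, then $s(\lambda)\le1+1/\lambda\le2\sqrt H$. Otherwise, some run has $\sqrt H\le\lambda/\mu\le2\sqrt H$. For this run, the Cauchy–Schwarz inequality and (9) give

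$$\bar w_j^2\le H\,\bar w^tR\bar w\le C\big(\lambda^2H+\lambda\sqrt H\,|\bar w_j|\big).$$

Hence $|\bar w_j|\le C\lambda\sqrt H$ and $s(\mu)\le C\sqrt H$. □

**Proof of Theorem 2:**
Given $\Theta$, the data matrix of $\mathbf X_{-i}$ equals $x_ia^t+E$. The rows of $E$ are i.i.d. $\mathcal N(0,\Gamma)$ and independent of $x_i$. By rotational invariance, given $\Theta$ and $x_i$, the vectors

$$Y_1,\dots,Y_{n-1}\sim\mathcal N(0,\Gamma),\qquad\hat a-a\sim\mathcal N(0,\Gamma/\|x_i\|^2)\tag{10}$$

are independent. The vector $v$ is a function of the $Y_r$, so its conditional distribution given $\Theta$ depends only on $\Gamma$.

Since $n\ge CL$, chi-squared tail bounds show that, except with probability $p^{-3}/8$,

$$\Gamma_{kk}\le\nu_k^2\le3\Gamma_{kk}\ \text{ for all }k\ne i,\qquad\tfrac12n\Sigma_{ii}\le\|x_i\|^2\le2n\Sigma_{ii}.\tag{11}$$

Given the $\nu_k$, we apply Lemma 2 with $R_{kl}=\Gamma_{kl}/(\nu_k\nu_l)$. We have

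$$(R^{-1})_{jj}=\nu_j^2\Theta_{jj},\qquad(\Gamma v-e_j)_k=\frac{\nu_k}{\nu_j}(Rv'-e_j)_k,\qquad v^t\Gamma v=\frac{v'^tRv'}{\nu_j^2}.$$

Except with a further probability $p^{-3}/8$, it follows that

$$\|\Gamma v-e_j\|_*\le C\lambda s_{ij},\qquad v^t\Gamma v\le Cs_{ij}^2,\qquad s_{ij}\le C\sqrt{\Theta_{jj}}.\tag{12}$$

By (3),

$$\hat\Theta_{ij}-\Theta_{ij}=\sum_{k\ne i}\Theta_{ik}(\Gamma v-e_j)_k-v^t(\hat a-a).$$

We bound the first term by Lemma 1 and the second by the Gaussian tail bound from (10), each with failure probability $\delta/4$. Using (11), (12) and $1/\Sigma_{ii}\le\Theta_{ii}$, their absolute values are at most

$$C\tau\lambda s_{ij}\sqrt{\Theta_{ii}\big(h_i+\log(1/\delta)\big)}\qquad\text{and}\qquad Cs_{ij}\sqrt{\Theta_{ii}\log(1/\delta)/n},$$

respectively. The total failure probability is at most $\delta$, which proves (4). A union bound with $\delta=p^{-3}$ gives (5). □

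**Proof of Corollary 1:**
We work on the event that (4), with $\delta=p^{-3}$, and (11) hold for all pairs. By the preceding proof, it has probability at least $1-1/p$. On this event,

$$z_{ij}\le C\varepsilon_n\sqrt{\Theta_{ii}}\ \text{ if }\omega_{ij}=0,\qquad z_{ij}\ge(|\omega_{ij}|/C-C\varepsilon_n)\sqrt{\Theta_{ii}}\ \text{ for all pairs}.$$

This proves (a). For (b), note that (11) and $1\le\Sigma_{ii}\Theta_{ii}\le K$ imply

$$\Theta_{ii}/2\le Kn/\|x_i\|^2\le2K\Theta_{ii}.$$

For (c), the inequality $\Gamma_{kk}\ge1/\Theta_{kk}$ gives $\sum_{k\ne i}\omega_{ik}^2\le\tau^2$. All degrees are thus at most $\tau^2/\kappa^2$, and by (a) the set $S_i$ contains every neighbour of $i$.

Marginalizing to $S_i\cup\{i\}$ then leaves row $i$ of the precision matrix unchanged and can only decrease the other diagonal entries. Therefore $\omega_{ij|S_i\setminus\{j\}}$ is zero for non-neighbours and at least $\kappa$ in absolute value for neighbours.

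Its estimate is distributed as an ordinary sample correlation based on $n-|S_i|+1\ge n/2$ observations (Anderson, 2003, Section 4.3). By Bernstein's inequality for the three second moments, the error reaches $\kappa/2$ with probability at most $Ce^{-cn\kappa^2}$. This is at most $p^{-3}$ for large $C_2$, and a union bound completes the proof. □

**Proof of Theorem 3:**
We put a prior on $M$ and bound the average error probability. As in Ren *et al.* (2015), the main tool is the second moment of a likelihood ratio.

*One block.* Let $d$ be the smallest even integer with $d\ge2n/(\alpha\log p)$, and let $N=\lfloor p^{1-\alpha/2}\rfloor$. Let $r$ be a positive integer with $r\le d/8$ and $r^2\le d\log p$, and put $\kappa=r/(8d)$.

A block has two hubs, 1 and 2, and $N$ further vertices. A uniformly random set of $d$ of these, the leaves, is joined to both hubs with magnitude $1/(4\sqrt d)$. We set $M_{12}=\kappa\zeta$, where $\zeta\in\{0,1\}$ is an independent fair bit. For all signs, the off-diagonal part has norm at most $\sqrt2/4+1/64<1/2$. Any disjoint union of blocks and isolated vertices, with unit diagonal, therefore belongs to $\mathcal M_p$.

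Call a leaf concordant if its two signs agree. The number $B$ of concordant leaves is binomial with parameters $d$ and $1/2$. The marginal precision matrix of the hubs has diagonal $15/16$ and off-diagonal entry $\Theta_{12}-(2B-d)/(16d)$. For $d/2\le b\le d-r$, this matrix is the same on the two events

$$E_0(b)=\{\zeta=0,\ B=b+r\},\qquad E_1(b)=\{\zeta=1,\ \sigma_{12}=-1,\ B=b\}.$$

*The two events are indistinguishable.* On either event, we can first place $b$ concordant and $d-b-r$ discordant leaves at random. We then place $r$ more among the remaining $N'\ge N/2$ vertices. These last leaves are concordant on $E_0(b)$ and discordant on $E_1(b)$.

Condition on $x_1,x_2$ and on the positions, signs and data of the first $d-r$ leaves. These have the same joint distribution on both events. The other $N'$ data columns are independent $\mathcal N(0,I_n)$, except that a random set of $r$ columns is shifted by $\pm u$, with independent fair signs. Here

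$$u=\frac{x_1+x_2}{4\sqrt d}\ \text{ on }E_0(b),\qquad u=\frac{x_1-x_2}{4\sqrt d}\ \text{ on }E_1(b).$$

The coordinates of $x_1\pm x_2$ have variance at most four. With probability $1-o(1)$, both vectors thus satisfy $\|u\|^2\le n/(2d)\le(\alpha/4)\log p$.

Let $J$ be the size of the intersection of two independent random $r$-subsets of the $N'$ columns. It satisfies $\mathbb E\binom Jk\le\binom rk(r/N')^k$. Relative to unshifted columns, the likelihood ratio therefore has second moment

$$\mathbb E\big[(\cosh\|u\|^2)^J\big]\le\exp\big(r^2p^{\alpha/4}/N'\big)=1+o(1),$$

because $r^2=O(p^{1-\alpha})$. Hence the laws of the data given $E_0(b)$ and given $E_1(b)$ are at total variation distance at most $1/2$, for large $p$ and all $b$.

*The error for one bit.* The events $E_0(b),E_1(b)$ are all disjoint, and each has probability at least $\mathbb P[B=b+r]/4$. Summing over $b$, every estimate of $\zeta$ is wrong with probability at least

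$$\frac18\,\mathbb P[B\ge d/2+r]\ge\frac1{120}e^{-16r^2/d}.\tag{13}$$

Here we used the binomial bound $\mathbb P[B\ge d/2+r]\ge e^{-16r^2/d}/15$, valid for even $d$ and integers $0\le r\le d/8$ (Matoušek & Vondrák, 2008, Proposition 7.3.2).

An estimate of $\Theta_{12}$ with error below $\kappa/2$ determines $\zeta$. Taking one block and $r=\lceil\sqrt d\rceil$ gives $\kappa\ge1/(8\sqrt d)$, and the first assertion of (a) follows.

*Many blocks.* Now take $r=\lfloor\sqrt{\alpha d\log p}/8\rfloor$. This is admissible because $n\ge\log^2p$, and it makes $\kappa$ of order $\log p/\sqrt n$. The bound (13) is at least $p^{-\alpha/4}/120$.

We use $\lfloor p/(N+2)\rfloor\ge p^{\alpha/2}/2$ independent blocks. The posterior distribution of their bits factorizes. Hence any procedure identifies all bits with probability at most

$$(1-p^{-\alpha/4}/120)^{p^{\alpha/2}/2}=o(1).$$

An estimator with maximal error below $\kappa/2$ identifies all bits. So does a graph that contains no false edge and all edges with $|\omega_{ij}|\ge\kappa$. This proves the remaining assertions. □

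**Proof that the diagonal cannot be estimated:**
Compare two models. The first is a star with center 1, unit diagonal, magnitudes $1/(4\sqrt{p-1})$ and fair signs. The second has $\Theta=\operatorname{diag}(15/16,1,\dots,1)$. The column $x_1$ has the same law in both.

Given $x_1$, put $u=x_1/(4\sqrt{p-1})$. The likelihood ratio of the other columns has second moment

$$(\cosh\|u\|^2)^{p-1}\le\exp(p\|u\|^4/2)=\exp\big(O_P(n^2/p)\big).$$

If $n^2=o(p)$, the two models are thus asymptotically indistinguishable, although their values of $\Theta_{11}$ differ by $1/16$. □
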